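# When Does Outcome–Mediator Monotonicity Tighten Mediation Bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial with noncompliance, monotonicity assumptions give an upper bound on the average causal mediation effect (ACME) and a lower bound on the natural direct effect (NDE). Liang and Wu (2025) noticed, for binary variables, that monotonicity of the outcome in the mediator leaves the upper bound on the ACME unchanged once their other assumptions are imposed. We determine when this redundancy occurs. For any finite collection of ordinal mediators and any bounded outcome, we derive the sharp bounds with and without the assumption. The assumption is redundant for every data distribution in exactly three cases: one binary mediator, one ordinal mediator with a binary outcome, and two binary mediators with a binary outcome. For a mediator with $K$ levels and an outcome with $J$ equally spaced levels in $[0,1]$, the largest amount by which it can move the bounds is exactly $(K-2)(J-2)/\{(K-1)(J-1)\}$. We also find the exact value for continuous outcomes with any number of mediators. In the extremal examples the data are compatible with full mediation, yet assuming that the mediator never harms the outcome proves that it transmits nothing.

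## 1 Introduction

Mediation analysis splits a treatment effect into a part carried by a mediator, the ACME, and a remainder, the NDE (Robins and Greenland, 1992; Pearl, 2001). Randomizing the treatment identifies neither part, because the mediator and the outcome may share unmeasured causes.

Sjölander (2009) bounded these effects for binary variables. Liang and Wu (2025) extended his bounds to trials with noncompliance and examined three monotonicity assumptions: of the mediator in the treatment, of the outcome in the mediator, and of the outcome in the treatment. In their Section 3.2 they record that the second assumption does not alter the upper bound on the ACME when the other two hold. The observation comes from the output of symbolic linear programs. It does not tell us whether an analyst with a five-point mediator, several mediators or a continuous outcome can also dispense with the assumption.

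Other work treats richer variables with different assumptions or targets. Flores and Flores-Lagunes (2010) bound mediation effects for a binary mediator and a general outcome. Kwon and Roth (2026) allow discrete vector mediators and impose no outcome monotonicity. They give a sharp test of full mediation, and bounds for units whose mediator does not move. Nutz and Wang (2022) study optimal transport on the line under a monotone treatment effect, and describe the multidimensional version as open. The identifying power of a different assumption, the absence of defiers, is studied by Balke and Pearl (1997), Kamat (2019) and Bai et al. (2024).

In this paper we classify the mediator and outcome scales for which outcome–mediator monotonicity is redundant, and we measure its identifying power when it is not. We also obtain explicit sharp bounds for an ordinal mediator and an arbitrary bounded outcome. To our knowledge, these bounds are new even under perfect compliance.

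Section 2 sets up the model. Sections 3 and 4 give the results for population and local parameters, Section 5 works through an example, and Section 6 contains further remarks. Proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Data Generating Mechanism

Let $Z\in\{0,1\}$ be the assignment and $A\in\{0,1\}$ the treatment received. The outcome $Y$ takes values in a closed set $\mathcal Y\subset[0,1]$ that contains $0$ and $1$. The mediator $M$ takes values in a finite partially ordered set $\mathcal M$ with a least element $\hat0$ and a greatest element $\hat1\ne\hat0$. A vector of ordinal mediators, ordered coordinatewise, is the main example.

The potential variables are $A(z)$, $M(a)$ and $Y(a,m)$. We keep the numbering of Liang and Wu (2025), and all inequalities hold almost surely.

- **Assumption 1** (Exclusion restriction). $Z$ affects $M$ and $Y$ only through $A$, so $A=A(Z)$, $M=M(A)$ and $Y=Y(A,M)$.
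- **Assumption 2** (Relevance). $\pi:=\mathrm E[A(1)-A(0)]\neq0$.
- **Assumption 3** (Randomized assignment). $Z$ is independent of the collection of potential variables.
- **Assumption 4** (No defiers). $A(1)\ge A(0)$.
- **Assumption 5** (Mediator–treatment monotonicity). $M(1)\ge M(0)$.
- **Assumption 6** (Outcome–mediator monotonicity). $Y(a,m')\ge Y(a,m)$ whenever $m'\ge m$.
- **Assumption 7** (Outcome–treatment monotonicity). $Y(1,m)\ge Y(0,m)$ for all $m$.

Three features of the scales matter. The *height* $h$ is the number of elements in a longest chain of $\mathcal M$. For $d$ ordinal mediators with $K_1,\dots,K_d\ge2$ levels, $h=1+\sum_j(K_j-1)$.

We call $\mathcal M$ *layered* if it splits into layers $\mathcal M_1,\dots,\mathcal M_h$ such that $m<m'$ exactly when $m$ lies in an earlier layer than $m'$. This is the usual notion of a weak order. It fails exactly when some element is incomparable with both members of a pair $m'<m''$. One ordinal mediator is layered, and so are two binary mediators. No other product of ordinal scales is layered: $(1,0)$ is incomparable with $(0,1)<(0,2)$, and $(0,0,1)$ is incomparable with $(1,0,0)<(1,1,0)$.

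Finally, let
$$\rho=\sup\{y'-y:\ y,y'\in\mathcal Y,\ y\le y',\ (y,y')\ne(0,1)\}.$$
Then $\rho=0$ exactly when the outcome is binary. For $J$ equally spaced levels $\rho=(J-2)/(J-1)$, and for $\mathcal Y=[0,1]$ we have $\rho=1$.

### 2.2 Parameters of Primary Interest

For $a=0,1$, let
$$\delta(a)=Y(a,M(1))-Y(a,M(0)),\qquad \xi(a)=Y(1,M(a))-Y(0,M(a)).$$
Their means $\bar\delta(a)$ and $\bar\xi(a)$ are the ACME and the NDE. Their means among compliers, the units with $A(1)>A(0)$, are the local parameters $\bar\delta^l(a)$ and $\bar\xi^l(a)$.

Write $M_a=M(a)$, $Y_a=Y(a,M(a))$ and $W_a=(M_a,Y_a)$. Then $\delta(a)+\xi(1-a)=Y_1-Y_0$. We call a unit a *stayer* if $M_0=M_1$ and a *mover* if $M_0<M_1$.

### 2.3 Identification

Let $W=(M,Y)$. Under Assumptions 1–4, the measures
$$\mu_a=\mathrm P(W\in\cdot\,,A=a\mid Z=a)-\mathrm P(W\in\cdot\,,A=a\mid Z=1-a)$$
equal $\mathrm P(W_a\in\cdot\,,\text{complier})$ and have mass $\pi$ (Imbens and Rubin, 1997). Their difference is the intention-to-treat contrast
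$$\sigma=\mu_1-\mu_0=\mathrm P(W\in\cdot\mid Z=1)-\mathrm P(W\in\cdot\mid Z=0).$$
Put $\sigma_m=\sigma(\{m\}\times\cdot)$, $s_m=\sigma_m(\mathbb R)$ and $\Delta=\int y\,d\sigma$.

Consider couplings of $\mu_0$ and $\mu_1$, with generic point $w=(m,y)$, $w'=(m',y')$. Define two classes.

- $\mathcal C$ contains the couplings supported on pairs with $m<m'$, or with $m=m'$ and $y\le y'$.
- $\mathcal C^+\subset\mathcal C$ contains those supported on pairs with $w\le w'$, meaning $m\le m'$ and $y\le y'$.

Assumptions 5 and 7 restrict the compliers to $\mathcal C$, and adding Assumption 6 restricts them to $\mathcal C^+$. With the cost $c(w,w')=(y'-y)1\{m=m'\}$, set
$$L=\min_{Q\in\mathcal C}\int c\,dQ,\qquad L^+=\min_{Q\in\mathcal C^+}\int c\,dQ. \tag{1}$$
Each class is nonempty when the corresponding assumptions hold, and the minima are attained by weak compactness.

## 3 Bounds on Population Parameters

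### 3.1 Bounds without Outcome–Mediator Monotonicity

Define
$$B=\mathrm E[AY1\{M\ne\hat0\}\mid Z=0]+\mathrm E[(1-A)(1-Y)1\{M\ne\hat1\}\mid Z=1],$$
$$V_m(\ell)=\int_{\mathbb R}\ \sup_{t\le x\le t+\ell}\sigma_m(t,x]\ dt,\qquad \ell\ge0.$$
In the layered case, let $\phi_k=\sum_{j\ge k}\sum_{m\in\mathcal M_j}s_m$. This is the effect of assignment on the probability of reaching layer $k$ or higher.

**Theorem 1.** *Under Assumptions 1–5 and 7, the bounds*
$$\bar\xi(a)\ge L,\qquad \bar\delta(a)\le\Delta+B-L$$
*are sharp for $a=0,1$. Moreover,*
$$L=\sup\Big\{\sum_m V_m(\ell_m)-\sum_m p_ms_m:\ \ell_m\ge0,\ p_m\in\mathbb R,\ p_{m'}-p_m\ge\ell_{m'}\text{ for } m<m'\Big\}. \tag{2}$$
*If $\mathcal M$ is layered, then*
$$L=\sum_{k=1}^h\ \sup_{0\le\ell\le1}\Big\{\sum_{m\in\mathcal M_k}V_m(\ell)-\ell\phi_k\Big\}. \tag{3}$$

For one ordinal mediator, (3) requires one scalar maximization per level, whatever the outcome distribution. Two special cases are fully explicit. For a binary outcome and a layered mediator,
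$$L=\sum_k\Big[\sum_{m\in\mathcal M_k}\big\{(\sigma_m\{0\})_++(\sigma_m\{1\})_+\big\}-\phi_k\Big]_+. \tag{4}$$
For a binary mediator and any outcome,
$$L=\int_0^1\sup_{x\ge t}\sigma_0(t,x]\,dt+\int_0^1\sup_{x\le t}\{-\sigma_1(x,t]\}\,dt. \tag{5}$$
When both variables are binary, $L=(\sigma_0\{1\})_++(-\sigma_1\{0\})_+$. This recovers the four entries in the bounds of Liang and Wu (2025).

### 3.2 Bounds under All the Monotonicity Assumptions

**Theorem 2.** *Under Assumptions 1–7, the bounds*
$$\bar\xi(a)\ge L^+,\qquad 0\le\bar\delta(a)\le\Delta+B-L^+$$
*are sharp for $a=0,1$. The number $L^+$ depends on the data only through $\sigma$. For finite $\mathcal Y$,*
$$L^+=\max\Big\{\int f\,d\sigma:\ f(w')-f(w)\le c(w,w')\text{ whenever }w\le w'\Big\}. \tag{6}$$

Assumption 6 therefore lowers the upper bound on the ACME, and raises the lower bound on the NDE, by the same amount $L^+-L$. We measure its identifying power by
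$$\Gamma(\mathcal M,\mathcal Y)=\sup\,(L^+-L)/\pi,$$
where the supremum runs over all observed distributions compatible with Assumptions 1–7. Our main result evaluates this quantity.

**Theorem 3.** *Let $\kappa=\rho$ if $\mathcal M$ is layered, and $\kappa=1$ otherwise. Let $v=\sum_m(s_m)_+$.*

*(i) Under Assumptions 1–7,*
$$0\le L^+-L\le\kappa\min\{(h-2)v,\ \pi-v\}.$$

*(ii) We have*
$$\rho\,\frac{h-2}{h-1}\le\Gamma\le\kappa\,\frac{h-2}{h-1}.$$
*In particular, $\Gamma=\rho(h-2)/(h-1)$ if $\mathcal M$ is layered or $\rho=1$.*

*(iii) If each element of a chain of $r$ elements is incomparable with both members of a pair $m'<m''$, then $\Gamma\ge r/(r+2)$. In particular, $\Gamma\ge1/3$ whenever $\mathcal M$ is not layered.*

*Consequently, $L^+=L$ for all compatible distributions if and only if the mediator is binary, or the outcome is binary and $\mathcal M$ is layered.*

Formulas (4) and (5) are thus sharp under Assumptions 1–7 as well. Table 1 lists the leading cases. The lower bound in its last row uses (iii), with binary vectors written as sets: take the pair $\{1\}\subset\{1,2\}$ and the chain $\{3\}\subset\{3,4\}\subset\dots\subset\{3,\dots,d\}\subset\{2,\dots,d\}$.

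**Table 1.** The identifying power $\Gamma$ of Assumption 6. Brackets give lower and upper bounds.

| Mediator | Binary outcome | $J$ equally spaced levels | $\mathcal Y=[0,1]$ |
|---|---|---|---|
| One, with $K$ levels | $0$ | $\frac{(K-2)(J-2)}{(K-1)(J-1)}$ | $\frac{K-2}{K-1}$ |
| Two binary | $0$ | $\frac{J-2}{2(J-1)}$ | $\frac12$ |
| $d\ge3$ binary | $[\frac{d-1}{d+1},\frac{d-1}{d}]$ | $[\frac{d-1}{d+1},\frac{d-1}{d}]$ | $\frac{d-1}{d}$ |

## 4 Bounds on Local Parameters

The local average treatment effect is $\tau^l=\Delta/\pi$ (Angrist et al., 1996). The proofs of Theorems 1 and 2 also give the following.

**Corollary 1.** *Under Assumptions 1–5 and 7, the bounds $\bar\xi^l(a)\ge L/\pi$ and $\bar\delta^l(a)\le\tau^l-L/\pi$ are sharp. Under Assumptions 1–7, the identified sets are*
$$\bar\xi^l(a)\in[L^+/\pi,\ \tau^l],\qquad \bar\delta^l(a)\in[0,\ \tau^l-L^+/\pi].$$

Since $L$ and $L^+$ depend only on $\sigma$, these bounds can be computed by treating $Z$ as the treatment and dividing by the compliance rate. Liang and Wu (2025) propose such a rescaling in the binary case. For these endpoints it is exact on every scale.

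The distributions that prove the lower bounds in Theorem 3 have $L=0$ and $L^+=\Delta>0$. Without Assumption 6 they are compatible with $Y(1,m)=Y(0,m)$ for every unit and every $m$, which is the full mediation hypothesis of Kwon and Roth (2026). With Assumption 6, the local ACME is point identified and equals zero.

## 5 Analysis of a Constructed Trial

Let $M\in\{1,2,3\}$ and $Y\in\{0,\frac12,1\}$. In both arms, put probability $0.04$ on each of the nine values of $(M,Y)$. Under $Z=0$, add $0.32$ to each of $(1,0)$ and $(2,\frac12)$. Under $Z=1$, add $0.32$ to each of $(2,1)$ and $(3,0)$. Suppose that 80% of units are compliers, and that the rest are never-takers spread evenly over the nine values. Then $\Delta=0.16$ and $\tau^l=0.2$.

Here $\phi_2=\phi_3=0.32$. For $\ell\le1$ we have $V_1=0$, $V_2(\ell)=0.32\min(\ell,\frac12)$ and $V_3(\ell)=0.32\ell$. So (3) gives $L=0$. A population that attains it moves $(1,0)$ to $(2,1)$ and $(2,\frac12)$ to $(3,0)$.

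Assumption 6 forbids the second move. In (6), take $f=-\frac12$ at $(2,\frac12)$, $(3,\frac12)$ and $(3,1)$, and $f=0$ elsewhere. This gives $L^+\ge0.16=\Delta$, so $L^+=0.16$.

**Table 2.** Sharp lower bounds on the local NDE, from (3)–(6).

| Variables analysed | Assumptions 1–5, 7 | Assumptions 1–7 |
|---|---|---|
| Original | $0$ | $0.2$ |
| Mediator dichotomized at either cut | $0.2$ | $0.2$ |
| Outcome dichotomized at either cut | $0$ | $0$ |

Table 2 shows that no dichotomization reveals the role of Assumption 6. Merging mediator levels changes the estimand and produces a direct effect that the original data do not require under Assumptions 1–5 and 7. Thresholding the outcome hides a direct effect that they do require under Assumptions 1–7. In particular, integrating binary-outcome bounds over thresholds is not sharp.

## 6 Additional Remarks

Assumption 6 affects the upper bound on the ACME only in combination with Assumption 7. Under Assumptions 1–5, a mover satisfies $\delta(1)\le Y_1$ and $\delta(0)\le1-Y_0$. Both limits are attained by responses that are nondecreasing in $m$, whatever the pair $(W_0,W_1)$.

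In (3), the integrand of $V_m(\ell)$ vanishes outside $[-1,1]$. The error of the plug-in estimator of $L$ is therefore at most a constant times the largest error in the probabilities of sets $\{m\}\times(t,x]$. By the Dvoretzky–Kiefer–Wolfowitz inequality it is $O_p(N^{-1/2})$, where $N$ is the smaller arm size. No binning of the outcome is needed.

We have not determined the exact value of $\Gamma$ when $\mathcal M$ is not layered and $\rho<1$, although Theorem 3 shows that it is positive. We have also not studied the lower bound on the ACME without Assumption 6, or the upper bound on the population NDE.

## Appendix

### A Derivation of the Bounds

#### A.1 Reduction to couplings

Under Assumptions 1–4, the data determine $\mu_0$ and $\mu_1$. They also determine the measure $\mathrm P(W\in\cdot\,,A=1\mid Z=0)$ of $W_1$ among always-takers, and the measure $\mathrm P(W\in\cdot\,,A=0\mid Z=1)$ of $W_0$ among never-takers. Any population with these four measures reproduces the data.

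Assumption 7 gives $\xi(a)\ge0$, and a stayer has $\xi(a)=Y_1-Y_0$. Hence stayers have $Y_0\le Y_1$, and every unit satisfies
$$\xi(a)\ge(Y_1-Y_0)1\{M_0=M_1\},\qquad \delta(a)\le(Y_1-Y_0)1\{M_0<M_1\}. \tag{7}$$
Under Assumption 6, movers also have $Y_0\le Y_1$, and $\delta(a)\ge0$.

Conversely, take any pair $(W_0,W_1)$ allowed in $\mathcal C$. For a stayer, set $Y(a,m)=Y_a$ for all $m$. For a mover, set $Y(a,m)=Y_1$ if $m\ge M_1$ and $Y(a,m)=Y_0$ otherwise. These responses reproduce $(W_0,W_1)$, satisfy Assumption 7, and give equality in (7). They satisfy Assumption 6 whenever $Y_0\le Y_1$.

The compliers' smallest contribution to $\bar\xi(a)$ is therefore $L$, or $L^+$ under Assumption 6. Their largest contribution to $\bar\delta(a)$ is $\Delta-L$, or $\Delta-L^+$.

Noncompliers contribute at least zero to $\bar\xi(a)$, with equality when $W_0=W_1$. By (7), an always-taker has $\delta(a)\le Y_1 1\{M_1\ne\hat0\}$. Equality holds with $W_0=(\hat0,0)$. Likewise, a never-taker has $\delta(a)\le(1-Y_0)1\{M_0\ne\hat1\}$, with equality when $W_1=(\hat1,1)$. These choices satisfy Assumptions 5–7 and contribute $B$.

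Under Assumptions 1–7, the responses $Y(a,m)=Y_a$ for all units give $\delta(a)=0$. Mixtures of populations attain all intermediate values. This proves the sharpness statements in Theorems 1 and 2, and Corollary 1. It remains to evaluate $L$ and $L^+$.

#### A.2 Matchings within a mediator level

Fix $m$. A *matching* is a measure $\gamma$ on $\{(y,y'):y\le y'\}$ whose marginals satisfy $\gamma'\le\mu_0(\{m\}\times\cdot)$ and $\gamma''\le\mu_1(\{m\}\times\cdot)$. The unmatched parts
$$O=\mu_0(\{m\}\times\cdot)-\gamma',\qquad I=\mu_1(\{m\}\times\cdot)-\gamma''$$
are its *departures* and *arrivals*. Their masses $o$ and $i$ satisfy $i-o=s_m$. Write $|\gamma|$ for the mass of $\gamma$, and put
$$g(t)=\gamma\{y\le t<y'\}=\gamma'(-\infty,t]-\gamma''(-\infty,t],\qquad C(\gamma)=\int(y'-y)\,d\gamma=\int g(t)\,dt.$$
The stayers of any $Q\in\mathcal C$ form matchings $\gamma_m$, and $\int c\,dQ=\sum_mC(\gamma_m)$.

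For $t\le x$,
$$\sigma_m(t,x]=I(t,x]-O(t,x]+g(t)-g(x). \tag{8}$$
If $x\le t+\ell$, the right side is at most $I(t,t+\ell]+g(t)$. Integrating over $t$ gives
$$V_m(\ell)\le C(\gamma)+\ell i. \tag{9}$$
Pricing unmatched mass in this way is standard in partial transport (Caffarelli and McCann, 2010). A related running extremum appears in Corollary 2.4 of Nutz and Wang (2022).

For the rest of this subsection, $\mathcal Y$ is finite. A *run* is a maximal interval $[b,b')$ on which $g>0$. Its endpoints lie in $\mathcal Y$. We call $\gamma$ *tidy* if $I[b,b')=0$ and $O(b,b']=0$ for every run. We use two operations, each applied to a small mass $\varepsilon>0$.

*Swap.* If $\gamma$ is not tidy, some matched pair $(y,y')$ has an arrival at $x\in[y,y')$ or a departure at $x\in(y,y']$. In the first case, replace $(y,y')$ by $(y,x)$, which moves an arrival up from $x$ to $y'$. In the second, replace it by $(x,y')$, which moves a departure down from $x$ to $y$. The cost falls strictly and $i$ is unchanged.

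*Release.* For a run $[b,b')$, the marginal $\gamma'$ has an atom at $b$ and $\gamma''$ has an atom at $b'$. Remove $\varepsilon$ from each. The difference of the resulting distribution functions is $g-\varepsilon1_{[b,b')}\ge0$, so their quantile coupling is a matching. Its cost is lower by $\varepsilon(b'-b)$. It has extra departures $\varepsilon$ at $b$ and extra arrivals $\varepsilon$ at $b'$.

**Lemma 1.** *Suppose that $\gamma$ is tidy, that every run has length at most $\ell$, and that no atoms $y$ of $O$ and $y'$ of $I$ satisfy $0\le y'-y<\ell$. Then equality holds in (9). Moreover, $V_m(\ell)=\min_\gamma\{C(\gamma)+\ell i\}$ for every $\ell\ge0$.*

*Proof.* For each $t$ we find $x\in[t,t+\ell]$ with $\sigma_m(t,x]=I(t,t+\ell]+g(t)$.

If $I(t,t+\ell]>0$, let $x$ be the largest atom of $I$ in this interval. Tidiness gives $g(x)=0$, and the last hypothesis gives $O(t,x]=0$. Now apply (8).

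If $I(t,t+\ell]=0$ and $g(t)>0$, let $x$ be the right end of the run containing $t$. Then $x\le t+\ell$, $g(x)=0$ and $O(t,x]=0$, so (8) applies again. If $I(t,t+\ell]=g(t)=0$, take $x=t$.

A minimizer of $C(\gamma)+\ell i$ satisfies all three hypotheses. Otherwise we could lower the objective by a swap, by releasing a run longer than $\ell$, or by matching $y$ with $y'$. ∎

**Lemma 2.** *Let $\gamma$ be tidy, and let $\lambda$ be the length of its longest run, with $\lambda=0$ if there is none. For any matching $\gamma^*$ at the same level,*
$$C(\gamma)-C(\gamma^*)\le\lambda\min\{i^*,\ o^*,\ |\gamma|\}.$$

*Proof.* Let $t$ lie in a run $[b,b')$ of $\gamma$. Applying (8) to both matchings gives
$$g(t)\le\sigma_m(t,b']\le g^*(t)+I^*(b,b'].$$
Similarly, since $g(b-)=0$ and $I[b,t]=0$,
$$g(t)\le-\sigma_m[b,t]\le g^*(t)+O^*[b,b').$$
Outside the runs, $g-g^*\le0$. Integrating and summing over the disjoint runs gives the bounds $\lambda i^*$ and $\lambda o^*$. Finally, each matched pair with $y<y'$ has $[y,y')$ inside one run, so $C(\gamma)\le\lambda|\gamma|$. ∎

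#### A.3 The formulas in Theorems 1 and 2

*Lower bounds on $L$, for any $\mathcal Y$.* Let $Q\in\mathcal C$, and let $(p,\ell)$ be feasible in (2). Then
$$\sum_m\ell_mi_m\le\int(p_{m'}-p_m)\,dQ=\sum_mp_ms_m.$$
By (9), $L$ is at least the right side of (2).

In the layered case, $\phi_k$ is the mass that moves from below layer $k$ to layer $k$ or higher. Thus
$$\sum_{m\in\mathcal M_k}i_m+Q\{m\text{ is below layer }k,\ m'\text{ is above layer }k\}=\phi_k. \tag{10}$$
By (9), $L$ is at least the right side of (3).

We prove the reverse inequalities, and (6), for finite $\mathcal Y$. Appendix C removes this restriction from (2) and (3).

*Equality in (2).* Minimize $\sum_mC(\gamma_m)$ over matchings and over flows $F_{mm'}\ge0$, indexed by $m<m'$. The constraints at each $m$ are that inflow minus outflow equals $s_m$, and that inflow is at least $i_m$. Every $Q\in\mathcal C$ gives a feasible point.

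Conversely, fix feasible matchings and choose a feasible flow of least total mass. If the inflow at some $m$ exceeded $i_m$, the outflow would exceed $o_m$, and both would be positive. We could then replace a little flow $m'\to m\to m''$ by flow $m'\to m''$, a contradiction. So the inflow is $i_m$ and the outflow is $o_m$. Spreading departures and arrivals proportionally along the flow yields some $Q\in\mathcal C$ with these matchings.

The value of this linear program is therefore $L$. Attach multipliers $p_m$ to the equalities and $\ell_m\ge0$ to the inequalities. The coefficient of $F_{mm'}$ in the Lagrangian is $p_{m'}-p_m-\ell_{m'}$. Linear programming duality and Lemma 1 give (2).

*Equality in (3).* Take matchings with $\sum_{m\in\mathcal M_k}i_m\le\phi_k$ for every $k$. Since $i_m-o_m=s_m$, the arrivals in layers $1,\dots,k$ have mass at most that of the departures from layers $1,\dots,k-1$. The two totals over all layers are equal. Pairing departures with arrivals in increasing order of layers therefore sends each departure to a strictly later layer, and gives some $Q\in\mathcal C$.

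With (10), this shows that the problem separates over layers. Duality and Lemma 1 give (3) with the suprema taken over $\ell\ge0$. For $\ell\ge1$, the definition of $V_m$ gives
$$V_m(\ell)=V_m(1)+(\ell-1)u_m,\qquad u_m=\sup_x\sigma_m(-\infty,x].$$
By (8), $u_m\le i_m$ for every matching, so $\sum_{m\in\mathcal M_k}u_m\le\phi_k$. The suprema may thus be restricted to $[0,1]$.

*Formulas (4) and (5).* For a binary outcome and $\ell\le1$, we have $V_m(\ell)=\ell\{(\sigma_m\{0\})_++(\sigma_m\{1\})_+\}$, which gives (4).

For a binary mediator, the lowest level has $\phi_1=0$ and $u_0=0$. Its contribution to (3) is $V_0(1)$, which is the first integral in (5). The symmetry $(a,m,y)\mapsto(1-a,1-m,1-y)$ gives the second.

*Formula (6).* This is the usual transshipment argument. By duality, the right side of (6) is the least cost of a nonnegative measure on $\{w\le w'\}$ whose second marginal minus its first is $\sigma$. Every $Q\in\mathcal C^+$ is such a measure.

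Among the minimizers, choose one of least mass. No point has both inflow and outflow, because we could bypass it using $c(w,w'')\le c(w,w')+c(w',w'')$ for $w\le w'\le w''$. Its marginals are therefore the negative and positive parts of $\sigma$. Adding the identity coupling of $\mu_0\wedge\mu_1$ gives an element of $\mathcal C^+$ with the same cost.

### B Proof of Theorem 3

#### B.1 The upper bounds

Assume that $\mathcal Y$ is finite; Appendix C treats the general case. Let $Q\in\mathcal C^+$ and $Q^*\in\mathcal C$ attain $L^+$ and $L$, with matchings $\gamma_m$ and $\gamma_m^*$. Put $D_m=C(\gamma_m)-C(\gamma^*_m)$, so that $L^+-L=\sum_mD_m\ge0$.

A swap only raises an arrival or lowers a departure. The affected mover still satisfies $w\le w'$, so the coupling stays in $\mathcal C^+$. By optimality, every $\gamma_m$ is tidy.

Let $\mathrm{rk}(m)\in\{1,\dots,h\}$ be the size of a longest chain ending at $m$. Every mover gains at least one in rank, and $\sum_ms_m=0$. Hence
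$$\sum_mi_m^*\le\sum_m\mathrm{rk}(m)\,s_m\le(h-1)v.$$
Since $\min\{i_m^*,o_m^*\}=i_m^*-(s_m)_+$, we get $\sum_m\min\{i_m^*,o_m^*\}\le(h-2)v$. Also $\sum_m|\gamma_m|=\pi-\sum_mi_m\le\pi-v$. Therefore
$$\sum_m\min\{i_m^*,o_m^*,|\gamma_m|\}\le\min\{(h-2)v,\ \pi-v\}. \tag{11}$$
Runs have length at most one, so Lemma 2 and (11) prove (i) with $\kappa=1$.

Now let $\mathcal M$ be layered. Call a layer *full* if it contains a level $m^\circ$ at which $[0,1)$ is a run of $\gamma_{m^\circ}$. In the other layers all runs have length at most $\rho$. By Lemma 2 and (11), it suffices to show that $\sum_{m\in\mathcal M_k}D_m\le0$ for every full layer $k$. We establish two facts about such a layer.

First, no mover of $Q$ jumps over it. Suppose that a pair $w\to w'$ did. Release $\varepsilon$ from the run at $m^\circ$, and replace mass $\varepsilon$ of $w\to w'$ by
$$w\to(m^\circ,1)\quad\text{and}\quad(m^\circ,0)\to w'.$$
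The new coupling lies in $\mathcal C^+$ and costs $\varepsilon$ less, a contradiction. Thus (10) gives
$$\sum_{m\in\mathcal M_k}i_m=\phi_k\ge\sum_{m\in\mathcal M_k}i^*_m. \tag{12}$$

Second, no level $m\in\mathcal M_k$ has a departure at $y$ and an arrival at $y'$ with $0\le y'-y<1$. For $m=m^\circ$ this follows from tidiness. For $m\ne m^\circ$, suppose that $Q$ contains movers $w\to(m,y')$ and $(m,y)\to w'$. Release $\varepsilon$ at $m^\circ$, and replace mass $\varepsilon$ of these two movers by
$$(m,y)\to(m,y'),\qquad w\to(m^\circ,1),\qquad(m^\circ,0)\to w'.$$
Since $\mathcal M$ is layered, $m$ and $m^\circ$ have the same elements below them and the same elements above them. The new coupling therefore lies in $\mathcal C^+$. Its cost changes by $\varepsilon(y'-y-1)<0$, a contradiction.

By the second fact, Lemma 1 applies with $\ell=1$ at every $m\in\mathcal M_k$. Together with (9), it gives
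$$C(\gamma_m)+i_m=V_m(1)\le C(\gamma_m^*)+i_m^*.$$
Summing over the layer and using (12) yields $\sum_{m\in\mathcal M_k}D_m\le0$. This proves (i).

The upper bound in (ii) follows because $\min\{(h-2)v,\pi-v\}\le\pi(h-2)/(h-1)$ for all $v$.

#### B.2 Extremal distributions

Write $e_w$ for the unit mass at $w$. By Appendix A.1, any measures $\mu_0,\mu_1$ of mass $\pi$ with $\mathcal C^+\neq\emptyset$ arise under Assumptions 1–7. We use the following fact: a coupling with $m\le m'$ and equal mediator marginals has $m=m'$, because the mean of $\mathrm{rk}(m')-\mathrm{rk}(m)$ is zero.

*The lower bound in (ii).* Take a chain $m_1<\dots<m_h$, and take $y<y'$ in $\mathcal Y$ with $(y,y')\ne(0,1)$. If there is no such pair, then $\rho=0$ and there is nothing to prove. Let $x=0$ if $y>0$, and $x=1$ otherwise. Set
$$\mu_0=\frac{\pi}{h-1}\Big(e_{(m_1,x)}+\sum_{k=2}^{h-1}e_{(m_k,y)}\Big),\qquad \mu_1=\frac{\pi}{h-1}\Big(\sum_{k=2}^{h-1}e_{(m_k,y')}+e_{(m_h,x)}\Big).$$
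Moving every unit one step up the chain shows that $L=0$.

Now consider $\mathcal C^+$. If $x=0$, the point $(m_h,0)$ can be reached only from $(m_1,0)$. If $x=1$, then $y'<1$, and $(m_1,1)$ can move only to $(m_h,1)$. In both cases the remaining masses have equal mediator marginals, so they stay. Hence $\mathcal C^+$ has exactly one element, and
$$L^+=\Delta=\pi(y'-y)\frac{h-2}{h-1}.$$
Taking the supremum over $(y,y')$ completes (ii).

*Part (iii).* Let $m_1<\dots<m_r$ be the given chain, and set
$$\mu_0=\frac{\pi}{r+2}\Big(e_{(\hat0,0)}+e_{(m',1)}+\sum_je_{(m_j,0)}\Big),\qquad \mu_1=\frac{\pi}{r+2}\Big(e_{(m'',0)}+e_{(\hat1,1)}+\sum_je_{(m_j,1)}\Big).$$
Move $m'$ to $m''$, and move the other units one step along $\hat0<m_1<\dots<m_r<\hat1$. This shows that $L=0$.

In $\mathcal C^+$, the point $(m',1)$ can move only to $(\hat1,1)$, and $(m'',0)$ can be reached only from $(\hat0,0)$. The remaining masses stay, so $L^+=\Delta=\pi r/(r+2)$.

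The final assertion of Theorem 3 follows from (ii) and (iii), since $h=2$ exactly when the mediator is binary. ∎

### C Passage to General Outcomes

For $y\in\mathcal Y$, let $R_n(y)=\max(\mathcal Y\cap[0,\lceil ny\rceil/n])$. This map is nondecreasing and idempotent, fixes $0$ and $1$, and satisfies $y\le R_n(y)<y+1/n$. Its range is a finite subset of $\mathcal Y$. A subscript $n$ denotes a quantity computed after applying $R_n$ to the outcome.

Applying $R_n$ to a coupling preserves either order constraint and changes its cost by at most $1/n$. Conversely, a weak limit point of optimal couplings for the rounded problems is a coupling of $\mu_0$ and $\mu_1$. It satisfies the same closed constraint, and $c$ is bounded and continuous. Hence $L_n\to L$ and $L_n^+\to L^+$.

Each $L_n^+$ depends only on $\sigma$ by (6), so $L^+$ does too. Rounding leaves $\pi$ and $v$ unchanged and does not increase $\rho$. Theorem 3(i), and with it the upper bound in (ii), therefore passes to the limit.

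It remains to extend (2) and (3). For $t\ge0$, let $\tilde t$ be the largest value of $R_n$ not exceeding $t$, and put $\tilde t=t$ for $t<0$. For $y\in\mathcal Y$, we have $R_n(y)\le t$ exactly when $y\le\tilde t$. Also $\mathcal Y\cap(\tilde t,t]\subset(t-1/n,t]$. Thus, for $t\le x\le t+\ell$,
$$\sigma_{m,n}(t,x]=\sigma_m(\tilde t,\tilde x]\le|\sigma_m|(t-1/n,t]+\sup_{t\le x'\le t+\ell}\sigma_m(t,x'],$$
where $|\sigma_m|$ is the total variation measure. Integrating gives $V_{m,n}(\ell)\le V_m(\ell)+|\sigma_m|(\mathbb R)/n$, uniformly in $\ell$.

By the finite case, $L_n$ is at most the right side of (2) plus $2/n$. The same holds for (3) when $\mathcal M$ is layered. Letting $n\to\infty$ and using the lower bounds from Appendix A.3 proves both formulas. ∎
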